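# Removable Sets for Generalized Convex Functions and for Generalized Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a closed set that is removable for convex or generalized convex functions is also removable for monotone or pseudomonotone operators. We answer this for Lebesgue null sets in $\mathbb R^n$, $n\ge2$, and operators with a prescribed concave modulus of continuity $\omega$. If $\omega$ is Lipschitz, every such set is removable for monotone operators and for pseudomonotone operators without zeros. If it is not, removability for continuous semistrictly quasiconvex functions implies removability for pseudomonotone operators without zeros exactly when $n=2$ and $\omega$ satisfies Osgood's condition. The corresponding implications for convex functions and monotone operators, and for continuously differentiable semistrictly quasiconvex functions and pseudomonotone operators, fail for every non-Lipschitz $\omega$ and every $n\ge 2$.

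*Keywords:* Pseudomonotone operator, locally monotone operator, quasiconvex function, removable set, Osgood condition

*2020 Mathematics Subject Classification:* 26B25, 34A12, 47H05

## 1. Introduction

Theorems that pass from local to global convexity across an exceptional set are often obtained by applying a theorem on operators to the gradient. The purpose of this paper is to find out how much is lost by this route.

An operator $A:D\to\mathbb R^n$, with $D\subseteq\mathbb R^n$ convex, is called

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$,
- *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$,
- *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$,

in each case for all $x,y\in D$. Each property implies the next one.

A function $f:D\to\mathbb R$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z$ lies in the open segment $(x,y)$. It is *semistrictly quasiconvex* if $f(x)<f(y)$ implies $f(z)<f(y)$ for such $z$. The latter class contains the convex, the strictly quasiconvex and the differentiable pseudoconvex functions, and its continuous members are quasiconvex (see [1, 5]). A property holds *locally off* a closed set $C$ if it holds on some convex neighborhood of each point outside $C$.

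Kassay, Pintea and László [6] considered closed sets $C$ with empty interior that meet every segment with endpoints outside $C$ in a countable set. They proved that a continuous operator on an open convex set is monotone if it is locally monotone off such a set; see also [7, 8]. László [9] treated generalized monotonicity and deduced results on generalized convex functions, and László and Viorel [10] considered set-valued operators. In [9] it is assumed that $\langle Az,y-x\rangle\ne0$ whenever $x\neq y$ and $z\in[x,y]\cap C$. In dimension at least two this forces $C=\emptyset$, since $y-x$ can be taken in the kernel of $Az$. We work with operators without zeros instead.

Exceptional sets for convex functions have been studied separately by Tabor and Tabor [16], Pokorný and Rmoutil [14], and Hruška, Pokorný and Rmoutil [4]. We are not aware of a comparison between the two theories. To make one, we need the following notions.

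A *modulus* is a continuous, increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ vanishing only at $0$. It is *Lipschitz* if $\omega(r)/r$ is bounded, and *Osgood* if $\int_0^1dr/\omega(r)=\infty$. An operator is *$\omega$-continuous* if locally $|Ax-Ay|\le K\omega(|x-y|)$ for some constant $K$. A closed set $C\subseteq\mathbb R^n$ may have the following removability properties, in which all maps are defined on $\mathbb R^n$.

- $(M_\omega)$ Every $\omega$-continuous operator that is locally monotone off $C$ is monotone.
- $(P_\omega)$ Every $\omega$-continuous operator without zeros that is locally pseudomonotone off $C$ is pseudomonotone.
- $(F)$ Every continuous function that is locally convex off $C$ is convex.
- $(Q_0)$ Every continuous function that is locally semistrictly quasiconvex off $C$ is quasiconvex.
- $(Q_1)$ The statement $(Q_0)$ holds for continuously differentiable functions.

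Property $(F)$ is the $c$-removability of [4, 14]. Mere local quasiconvexity would be useless in $(Q_0)$, since it does not imply quasiconvexity even for $C=\emptyset$ [9, Example 4.9]. Clearly $(Q_0)$ implies $(Q_1)$. It also implies $(F)$, because a function is convex if its sum with every linear function is quasiconvex.

Does removability for functions imply removability for operators? For null sets the answer is the following.

**Theorem 1.1.** *Let $n\ge2$ and let $\omega$ be a modulus. Within the class of closed Lebesgue null subsets of $\mathbb R^n$:*

(a) *$(F)$ implies $(M_\omega)$ if and only if $\omega$ is Lipschitz;*

(b) *$(Q_1)$ implies $(P_\omega)$ if and only if $\omega$ is Lipschitz;*

(c) *$(Q_0)$ implies $(P_\omega)$ if and only if $\omega$ is Lipschitz, or $n=2$ and $\omega$ is Osgood.*

For example, if $\omega(r)=r\log(1/r)$ near $0$, the implication in (c) is true in $\mathbb R^2$ and false in $\mathbb R^3$. If $\omega(r)=r\log^2(1/r)$, it is false in $\mathbb R^2$ as well. The role of the dimension recalls the integrability results of Rose [15] and Gale [2] in the theory of revealed preference.

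Section 2 contains the positive results. In Section 3 we use networks of short segments on doubly ruled surfaces to settle (a) and the case $n\ge3$. In Section 4 we construct planar sets off which only one direction field is available to a counterexample, and we make this field nonintegrable. Section 5 completes the proof of Theorem 1.1 and gives an application in Hilbert spaces.

## 2. Sets that are removable for operators

In this section we prove the sufficiency of the conditions in Theorem 1.1. We begin with two elementary lemmas, versions of which are well known (cf. [1]). Note that quasimonotonicity passes to pointwise limits, and that for a continuous operator it need only be checked on a dense set of pairs.

**Lemma 2.1.** *Let $A$ be continuous and quasimonotone on an open convex set, and pseudomonotone near each of its zeros, if it has any. Then $A$ is pseudomonotone.*

**Proof.** Suppose that $\langle Ax,y-x\rangle\ge0>\langle Ay,y-x\rangle$. Let $z$ be the last point of $[x,y]$ with $\langle Az,y-x\rangle\ge0$. Then $A$ is not pseudomonotone near $z$, so $Az\ne0$. For small $\varepsilon>0$, the points $z$ and $y+\varepsilon Az$ violate quasimonotonicity. □

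**Lemma 2.2.** *Let $\varphi$ be continuous on $[\alpha,\beta]$ and locally semistrictly quasiconvex on $(\alpha,\beta)$. If $\varphi$ attains its maximum in $(\alpha,\beta)$, then it is constant. Consequently, if $\alpha<s<s'\le\beta$ and $\varphi(s)>\varphi(\alpha)$, then $\varphi(s')>\varphi(s)$.*

**Proof.** Let $s_0$ be an interior maximum point, and take an interval around it on which $\varphi$ is semistrictly quasiconvex. Suppose that $\varphi(s_1)<\varphi(s_0)$ for some $s_1$ in this interval. Choose $s_2$ on the other side of $s_0$, so close that $\varphi(s_1)<\varphi(s_2)$. Then $\varphi(s_0)<\varphi(s_2)$, which is impossible. Thus the maximum points form an open and closed subset of $(\alpha,\beta)$. For the last assertion, apply this on $[\alpha,s']$. □

The Lipschitz case follows from the usual first order argument (cf. [11]), which we include for completeness.

**Theorem 2.3.** *If $\omega$ is Lipschitz, every closed null set $C\subseteq\mathbb R^n$ has $(M_\omega)$ and $(P_\omega)$.*

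**Proof.** Let $A$ be locally Lipschitz, let $e$ be a unit vector, and put $\varphi(s)=\langle A(x+se),e\rangle$. By the theorems of Rademacher and Fubini, for almost every $x$, almost all points of the line $x+\mathbb Re$ are points of differentiability of $A$ outside $C$. If $A$ is locally monotone off $C$, then $\varphi'\ge0$ almost everywhere on these lines, and $(M_\omega)$ follows.

Now let $A$ have no zeros and be locally pseudomonotone off $C$. At a point of differentiability $z\notin C$ we have $\langle DA(z)w,w\rangle\ge0$ for $w\perp Az$. Decomposing $e$ along $Az$ and $(Az)^\perp$, we get $\varphi'\ge-K|\varphi|$ almost everywhere, with $K$ locally bounded. By Gronwall's inequality, $\varphi$ stays positive once it is positive. Hence $A$ is quasimonotone, and Lemma 2.1 applies. □

In the next result the set $C$ need not be null.

**Theorem 2.4.** *If $\omega$ is Osgood, every closed set $C\subseteq\mathbb R^2$ with $(Q_0)$ has $(P_\omega)$.*

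**Proof.** Let $A$ be as in $(P_\omega)$. A locally pseudomonotone function on an interval is pseudomonotone [9, Theorem 2.3]. By restriction to lines, it therefore suffices to prove that $A$ is pseudomonotone near an arbitrary point.

Choose orthonormal coordinates $(t,x)$ centered at this point, such that $A$ is locally a positive multiple of $(-u,1)$, with $u$ $\omega$-continuous. By Osgood's theorem [13], initial value problems for $x'=u(t,x)$ have unique solutions, which therefore depend continuously on the data. For $z$ in a small closed disc $\Delta$ about $0$, let $f_0(z)$ be the value at $t=0$ of the solution through $z$. Then $f_0$ is continuous and strictly increasing in $x$.

Consider a segment in $\Delta$ with direction $e$. Where $\langle A,e\rangle>0$, it crosses the solutions from below, so $f_0$ strictly increases. Where $\langle A,e\rangle<0$, $f_0$ strictly decreases. A subsegment on which $\langle A,e\rangle=0$ is a solution, so $f_0$ is constant on it. On a convex set where $A$ is pseudomonotone, the sign of $\langle A,e\rangle$ is nondecreasing along segments, and hence $f_0$ is semistrictly quasiconvex there.

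We extend $f_0$ by taking a maximum with a cone, as is done for convex functions in [4, proof of Theorem 1.3]. Let $r$ be the radius of $\Delta$ and $g(z)=\lambda(|z|-3r/4)$. For large $\lambda$ we have $g<f_0$ on $\frac12\Delta$ and $g>f_0$ on $\partial\Delta$. Put $f=\max\{f_0,g\}$ on $\Delta$ and $f=g$ elsewhere.

The maximum $f$ of two continuous semistrictly quasiconvex functions $f_1,f_2$ is again such a function. Indeed, let $f(p)<f(q)$ and $z\in(p,q)$. If $f_i(p)<f_i(q)$, then $f_i(z)<f_i(q)\le f(q)$; otherwise $f_i(z)\le f_i(p)<f(q)$. Thus $(Q_0)$ applies to our $f$, and $f_0$ is quasiconvex on $\frac12\Delta$.

If $\langle Ap,q-p\rangle>0>\langle Aq,q-p\rangle$ with $p,q\in\frac12\Delta$, the maximum of $f_0$ on $[p,q]$ would exceed both $f_0(p)$ and $f_0(q)$. So $A$ is quasimonotone on $\frac12\Delta$, and Lemma 2.1 finishes the proof. □

## 3. Locally monotone operators and doubly ruled surfaces

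In this section $\omega$ is a modulus that is not Lipschitz, so that $\omega(r)/r\to\infty$ as $r\to0$. We write
$$\|B\|_\omega=\sup|B|+\sup_{x\ne y}\frac{|Bx-By|}{\omega(|x-y|)}.$$
By separating small and large values of $|x-y|$, we see that
$$B_k\to0\text{ uniformly, with bounded Lipschitz constants}\quad\Longrightarrow\quad\|B_k\|_\omega\to0.\tag{3.1}$$

Our sets avoid networks of short segments in which, away from the edge of the network, each segment ends inside another one. This feature is familiar from Tartar's configuration for separately convex functions [17].

Let $1/\varepsilon$ be a positive integer and $|h|\le1$. We use the *flat* and the *round* parametrizations
$$P(h,m)=(h,\varepsilon m),\qquad |m|\le1/\varepsilon,$$
$$P(h,m)=\Big(\tan\frac{\pi h}4,\ \frac{\varepsilon e^{i\pi m/4}}{\cos(\pi h/4)}\Big)\in\mathbb R\times\mathbb C=\mathbb R^3,\qquad m\in\mathbb R/8\mathbb Z.$$
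The first describes a square, and the second a thin hyperboloid of one sheet around $[-1,1]\times\{0\}$. On both, the curves $m=m_0\pm h$ are straight. For the hyperboloid this follows from $e^{\pm i\theta}/\cos\theta=1\pm i\tan\theta$.

**Definition 3.1.** A *loom* $\Sigma\subseteq\mathbb R^n$ is the image of $L\circ P$, where $L$ is an injective affine map. The *weave* of order $N$ on $\Sigma$ has as *vertices* the points $LP(k/N,l/N)$ of $\Sigma$ with $k,l\in\mathbb Z$. Its *threads* are the segments joining two vertices

- $(k,l)$ and $(k+3,l+3)$, where $k\equiv0\pmod4$, or
- $(k,l)$ and $(k+3,l-3)$, where $k\equiv2\pmod4$.

Every vertex with $|k|\le N-3$, and in the flat case also $|l|\le N/\varepsilon-3$, is an interior point of a thread.

The next lemma shows that weaves hardly constrain an operator. We call a matrix $E$ *positive* if $\langle Ee,e\rangle>0$ for all $e\ne0$.

**Lemma 3.2.** *Let $A:\mathbb R^n\to\mathbb R^n$ be smooth, let $DA$ be positive on a compact set $Z$, and let $\eta>0$.*

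(i) *For every loom and all large $N$, there is a smooth $B$ with $\|B\|_\omega<\eta$ such that $D(A+B)$ is positive on $Z$ and on all threads of the weave of order $N$.*

(ii) *For every cube $Q$, there is a smooth $B$ with $\|B\|_\omega<\eta$ such that $D(A+B)$ is positive on $Z$ and on a compact set $Q'\subseteq Q$ with $|Q\setminus Q'|<\eta$.*

**Proof.** Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes near $Z$, such that $1-\chi$ has compact support in the open set where $DA$ is positive.

(i) The tangent fields $\tau_\pm=(\partial_h\pm\partial_m)LP$ of $\Sigma$ are linearly independent. Choose smooth compactly supported fields $a_\pm$ on $\mathbb R^n$ with $\langle a_\pm,\tau_\pm\rangle=1$ and $\langle a_\pm,\tau_\mp\rangle=0$ on $\Sigma$. Extend the coordinate $h$ smoothly to $\mathbb R^n$. For large $K$, the functions $\langle DA\,\tau_\pm,\tau_\pm\rangle+K\chi$ have a positive lower bound on $\Sigma$.

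Let $\sigma$ be smooth and $4$-periodic with $\sigma'=1$ on $[0,3]$, and put
$$B_1=\frac{K\chi}{N}\big(\sigma(Nh)\,a_++\sigma(Nh-2)\,a_-\big).$$
On a thread with direction $\tau_\pm$ we have $\langle DB_1\tau_\pm,\tau_\pm\rangle=K\chi+O(1/N)$. Thus for large $N$ the quadratic form of $D(A+B_1)$ is positive in the direction of each thread, at all points of that thread. Moreover $B_1=0$ near $Z$, and $\|B_1\|_\omega<\eta/2$ by (3.1). Fix such an $N$.

For each thread $T$ choose $z_T\in T$, and let $\Pi_T$ be the orthogonal projection onto the orthogonal complement of its direction. By compactness there is $\lambda>0$ such that $D(A+B_1)+\lambda\Pi_T$ is positive on $T$, for every $T$. Let $\psi\ge0$ be smooth, compactly supported and equal to $1$ near $\Sigma$. Since $\int_0dr/r=\infty$, for each $\delta>0$ there is a smooth $\rho:[0,\infty)\to[0,1]$ with $\rho=1$ near $0$, $\rho=0$ on $[\delta,\infty)$, and $r|\rho'(r)|\le\delta$. Put
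$$\rho_T(z)=\rho(|\Pi_T(z-z_T)|),\qquad B_2z=\lambda\psi(z)\sum_T\rho_T(z)\,\Pi_T(z-z_T).$$
Then $B_2=O(\delta)$ and $DB_2=\lambda\psi\sum_T\rho_T\Pi_T+O(\delta)$. The main term is bounded, is positive semidefinite everywhere, and dominates $\lambda\Pi_T$ on $T$. By (3.1), $B=B_1+B_2$ has the required properties for small $\delta$.

(ii) Choose $K$ so that $DA+K\chi\,\mathrm{Id}$ is positive on $Q$. Let $\psi$ be a smooth cutoff equal to $1$ near $Q$. Let $\sigma$ be smooth and periodic, with $\sigma'=1$ on a closed interval occupying nearly the whole period, and put
$$Bz=\frac{K\chi\psi}N\big(\sigma(Nz_1),\dots,\sigma(Nz_n)\big).$$
On $Q'=\{z\in Q:\sigma'(Nz_i)=1\text{ for all }i\}$ we have $DB=K\chi\,\mathrm{Id}+O(1/N)$. It remains to take $N$ large and use (3.1). □

Functions, in contrast, obey a maximum principle on weaves. This gives the main result of the section.

**Theorem 3.3.** *Let $n\ge2$, let $\omega$ be a non-Lipschitz modulus, let $A_0:\mathbb R^n\to\mathbb R^n$ be smooth, and let $\eta>0$. There are a closed null set $C$ with property $(F)$ and an operator $A$, locally monotone off $C$, with $\|A-A_0\|_\omega<\eta$. If $n\ge3$, then $C$ can be chosen to have $(Q_0)$.*

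**Proof.** Use flat looms if $n=2$ and round looms if $n\ge3$. List those for which $L$ has rational coefficients in a sequence, repeating each infinitely often. By Lemma 3.2 there are smooth operators $A_j$ and increasing compact sets $Z_j$ with the following properties:

- $\|A_j-A_{j-1}\|_\omega<2^{-j}\eta$, and $DA_j$ is positive on $Z_j$;
- $\operatorname{int}Z_j$ contains the threads of a weave of order at least $j$ on the $j$-th loom;
- $|[-j,j]^n\setminus\operatorname{int}Z_j|<2^{-j}$.

Let $A=\lim A_j$ and $C=\mathbb R^n\setminus\bigcup_j\operatorname{int}Z_j$. Then $C$ is closed and null. On a ball contained in $Z_j$, all $A_i$ with $i\ge j$ are monotone, and hence so is $A$.

*Case $n\ge3$.* Let $f$ be continuous and locally semistrictly quasiconvex off $C$. Suppose that $f(z)>c>\max\{f(x),f(y)\}$ for some $z\in(x,y)$. Choose a rational $L$ with $L(-1,0)$ and $L(1,0)$ close to $x$ and $y$, then a small $\varepsilon$, and then one of our weaves of large order $N$ on this loom. We can thus arrange that $f<c$ at all vertices with $|k|>N-3$, while $f>c$ at some vertex.

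Among the vertices at which $f$ is largest, take one with the largest $k$. It is interior to a thread, and this thread misses $C$. By Lemma 2.2, the maximum of $f$ on the thread is attained at an end. The ends are vertices, so the maximum is also attained at our vertex, and $f$ is constant on the thread. One end has a larger $k$, a contradiction. This proves $(Q_0)$, and hence $(F)$.

*Case $n=2$.* Suppose that $f$ is continuous and locally convex off $C$, but not convex. For a suitable rational $L$, subtracting an affine function from $f\circ L$ gives a function $g$ with $g(\pm1,0)=0<g(h_0,0)$, where $|h_0|<1$. Fix $0<\alpha<g(h_0,0)$. For large $\Lambda$, the function
$$G(h,r)=g(h,r)+\alpha h^2-\Lambda r^2$$
is smaller than $G(h_0,0)$ on the boundary of $[-1,1]^2$. Choose $\varepsilon$ with $\Lambda\varepsilon^2<\alpha$. Then $G\circ L^{-1}$ is strictly convex on each thread of our weaves on this loom. For a weave of large order, however, its maximum over the vertices is attained at a vertex interior to a thread. This is a contradiction. □

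**Example 3.4.** Take $A_0z=(-\sin z_1,2,0,\dots,0)$ and $\eta=1$. The resulting $A$ is $\omega$-continuous and has no zeros. Its first coordinate is positive at $(-\pi/2,0,\dots,0)$ and negative at $(\pi/2,0,\dots,0)$, so it is not quasimonotone. Hence $C$ has neither $(M_\omega)$ nor $(P_\omega)$.

## 4. Locally pseudomonotone operators in the plane

In this section we show that Osgood's condition in Theorem 2.4 is necessary, and that $(Q_0)$ cannot be replaced there by $(Q_1)$.

We write $z=(t,x)$ and identify the line $x=b+vt$ with the pair $p=(v,b)$. For a continuous $u:\mathbb R^2\to\mathbb R$ we put
$$A_u=(-u,1),\qquad\ell(z)=\big(u(z),\,x-tu(z)\big),\qquad I(p)=\ell^{-1}(p).$$
Thus $\ell(z)$ is the line through $z$ with slope $u(z)$, and $I(p)=\{z\in p:u(z)=v\}$. A *solution* always means a solution of $x'=u(t,x)$.

We call $u$ *admissible* if $|u-t|\le1$ and $-A_u$ is pseudomonotone. The second condition says that the sign of $u-v$ is nondecreasing along each line $(v,b)$. In that case $I(p)$ is a nonempty compact segment, possibly a point, and along $p$ we have $u<v$ before it and $u>v$ after it.

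**Definition 4.1.** A *flow box* for $u$ is a continuous map $(t,c)\mapsto g_c(t)$ on an open rectangle, strictly increasing in $c$, such that each $g_c$ is a solution. The graphs of the $g_c$ fill an open set, and we speak of a flow box *at* each point of this set. The flow box is *bi-Lipschitz* if, for some $K$,
$$K^{-1}(c'-c)\le g_{c'}(t)-g_c(t)\le K(c'-c)\qquad(c<c').$$

The following rigidity statement is the key step. It shows that, for suitable $C$, every function violating $(Q_0)$ integrates the given field $u$ somewhere.

**Proposition 4.2.** *Let $u$ be admissible, and let $C$ be a closed set such that $C\cap p\subseteq I(p)$ for all $p$ in a dense set $\mathcal D$ of lines. Suppose that a continuous function $f$ is locally semistrictly quasiconvex off $C$ but is not quasiconvex. Then there is a line $p_*$ such that $u$ has a flow box at every point of $I(p_*)$. If $f$ is continuously differentiable, $p_*$ can be chosen so that these flow boxes are bi-Lipschitz.*

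**Proof.** By continuity there are $t_1<t_2$, a number $c_0$ and an open rectangle $W$ of lines such that, for $(v,b)\in W$ and $i=1,2$,
$$f(t_i,b+vt_i)<c_0<M(v,b):=\max_{t_1\le t\le t_2}f(t,b+vt).$$
We call the points at which this maximum is attained the *peaks* of the line. The function $M$ is continuous, and the set of peaks depends upper semicontinuously on the line.

*Step 1. Every peak of $p=(v,b)\in W$ lies in $I(p)$.*

Suppose that $z$ is a peak with $u(z)<v$; the other case is symmetric. Choose $\delta>0$ and a disc $U$ about $z$, inside the strip $t_1<t<t_2$, on which $f>c_0$ and $u<v-\delta$. We may assume that all lines meeting $U$ with slope in $(v-\delta,v+\delta)$ belong to $W$.

If such a line $p'$ belongs to $\mathcal D$, then its part between $t=t_1$ and any point of $p'\cap U$ misses $I(p')$, and hence misses $C$. By Lemma 2.2, $f$ strictly increases along $p'\cap U$. By continuity, $f$ is nondecreasing in $U$ along all lines with these slopes.

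Take $z'\in p\cap U$ to the right of $z$. For every $w$ near the midpoint of $[z,z']$ we obtain $f(z)\le f(w)\le f(z')\le f(z)$. Thus $f$ is constant on an open subset of $U$, contradicting the strict increase.

In particular, two different lines of $W$ have no common peak. Hence
$$p,p'\in W,\quad p'\ne p,\quad p'\text{ passes through a peak of }p\quad\Longrightarrow\quad M(p')>M(p).\tag{4.1}$$

*Step 2. $M(v,b)$ is strictly increasing in $b$.*

Suppose first that $b_1<b_2$ and $M(v,b_1)>c>M(v,b_2)$. For $w$ near $v$, let $p_w$ be the highest line $(w,b)$ with $b\in[b_1,b_2]$ and $M(w,b)\ge c$, and let $z_w$ be one of its peaks. The intercepts of these lines stay away from $b_2$. Therefore, for $w,w'$ close enough to $v$, the line of slope $w'$ through $z_w$ belongs to $W$, has intercept less than $b_2$, and has $M\ge c$. It follows that $z_w$ lies on or below $p_{w'}$.

Take $w<w'$, and let $z$ be the intersection of $p_w$ and $p_{w'}$. Then $z_w$ is at or to the right of $z$, and $z_{w'}$ is at or to the left of $z$. Step 1 and admissibility give $u(z)\le w$ and $u(z)\ge w'$, a contradiction. So $M$ is nondecreasing in $b$.

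Suppose next that $M(v,\cdot)=c$ on $[b_1,b_2]$. Rotate the line $(v,(b_1+b_2)/2)$ slightly about one of its peaks. By (4.1), $f>c$ at a peak of the new line. But this peak lies on a line $(v,b)$ with $b\in[b_1,b_2]$, again a contradiction.

*Step 3. Choice of $p_*=(v_*,b_*)$.*

If $f$ is only continuous, take any $p_*\in W$. If $f$ is continuously differentiable, then $M$ is locally Lipschitz, and by Step 2 we can choose $p_*$ so that $\partial_bM(p_*)$ exists and is positive.

For each peak $(t,x)$ of a line $(v,b)$ we have $M(v,b+s)\ge f(t,x+s)$, with equality at $s=0$. Hence $\partial_xf=\partial_bM(p_*)$ at all peaks of $p_*$. So $\partial_xf\ge\mu$ at all peaks of nearby lines, for some $\mu>0$. The same inequality now shows that the lower right derivative of $M$ in $b$ is at least $\mu$ near $p_*$. After shrinking $W$, the function $M$ is bi-Lipschitz in $b$, uniformly in $v$.

*Step 4. Construction of the flow boxes.*

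Let $c_*=M(p_*)$. For $v$ in a small compact interval $V$ centered at $v_*$, and $c$ in a small open interval about $c_*$, the equation $M(v,b)=c$ has a unique solution $b=\beta_c(v)$ in $W$. It is continuous in $(v,c)$ and strictly increasing in $c$. Put
$$g_c(t)=\max_{v\in V}\big(\beta_c(v)+vt\big).\tag{4.2}$$
This function is continuous in $(t,c)$ and strictly increasing in $c$. In the differentiable case it is bi-Lipschitz in $c$, uniformly in $t$.

Let $t_c(v)$ be the abscissa of a peak of $(v,\beta_c(v))$. If the two intervals are small enough, the lines through this peak with slopes in $V$ belong to $W$. Then (4.1) and Step 2 give
$$\beta_c(w)\le\beta_c(v)-t_c(v)(w-v)\qquad(v,w\in V).$$
Thus $\beta_c$ is concave, with supergradient $-t_c(v)$ at $v$.

An interior point $v$ of $V$ is therefore a maximizer in (4.2) exactly when $t\in[-\beta_c'(v-),-\beta_c'(v+)]$. The endpoints of this interval are the limits of $t_c(w)$ as $w\uparrow v$ and $w\downarrow v$. By Step 1 and continuity, $u=v$ at the two corresponding points of the line $(v,\beta_c(v))$. By admissibility, $u=v$ between them as well. Hence
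$$v\in\operatorname{int}V\text{ is a maximizer in (4.2)}\quad\Longrightarrow\quad\ell(t,g_c(t))=(v,\beta_c(v)).\tag{4.3}$$

The maximizers form an interval, so by (4.3) an interior maximizer is the only maximizer. It follows that the set $O$ of pairs $(t,c)$ with an interior maximizer is open. On $O$ we have $g_c'(t)=v=u(t,g_c(t))$. Thus $u$ has a flow box of the required kind at each point of the open set $G=\{(t,g_c(t)):(t,c)\in O\}$.

Finally, by (4.3), $G\cap I(p_*)$ is the part of $p_*$ over the nonempty compact interval $[-\beta_{c_*}'(v_*-),-\beta_{c_*}'(v_*+)]$. It is open and closed in the connected set $I(p_*)$, so $I(p_*)\subseteq G$. □

We now construct a field to which the proposition applies. From here on $\omega$ is not Lipschitz.

Let $\mathcal U$ be the class of continuous functions $u$ with $\sup|u-t|<1$ that are smooth outside a specified finite set $S$ and satisfy there
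$$\kappa_u:=u_t+uu_x\ge0.$$
The quantity $\kappa_u$ is the second derivative of the solutions. Along a line $(v,b)$ missing $S$, the function $\varphi=u-v$ satisfies $\varphi'=\kappa_u-u_x\varphi$, so $\varphi\exp\int u_x$ is nondecreasing. By density and Lemma 2.1, every $u\in\mathcal U$ is admissible.

A point outside $S$ is *flat* for $u$ if $\kappa_u=0$ near it. On a disc of flat points the sign of $\varphi$ is constant along every chord, so $A_u$ is pseudomonotone on that disc. The next lemma creates flat points.

**Lemma 4.3.** *Let $u\in\mathcal U$, let $Z$ be a compact set of flat points, and let $\eta>0$. Let $E$ be either*

(i) *a compact segment that misses $S$ and is nowhere tangent to $(1,u)$, or*

(ii) *a rectangle $[\alpha,\beta]\times[-R,R]$ such that no point of $S$ has its abscissa in $[\alpha,\beta]$.*

*There is $h\in C_c^\infty(\mathbb R^2\setminus S)$ with $\|h\|_\omega<\eta$ and $u+h\in\mathcal U$ such that all points of $Z$ are flat for $u+h$. Moreover, all points of $E$ are flat for $u+h$ in case (i), and all outside a set of measure less than $\eta$ in case (ii).*

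**Proof.** Let $a\mapsto(\tau(a),\xi(a))$ be an affine parametrization of an open segment slightly longer than $E$ in case (i), and of the line $t=\alpha$ in case (ii). Let $X(s,a)$ be the value at time $\tau(a)+s$ of the solution through $(\tau(a),\xi(a))$. Then
$$\Psi(s,a)=(\tau(a)+s,\,X(s,a))$$
maps an open rectangle $\Omega$ diffeomorphically onto a neighborhood of $E$ that misses $S$. We have $X_s=u\circ\Psi$ and $X_{ss}=\kappa_u\circ\Psi$.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\Psi^{-1}(E)$. The function
$$Y(s,a)=\int(s-r)_+\,\chi(r,a)X_{ss}(r,a)\,dr$$
is smooth, and convex in $s$. Fix $\theta\in(0,1/4)$. For $\delta>0$, interpolate $Y(\cdot,a)$ piecewise affinely at the nodes $\delta(\mathbb Z+\frac12)$. Then convolve in $s$ with a fixed even, nonnegative mollifier rescaled to have support $[-\theta\delta,\theta\delta]$. The result $Y^\delta$ is smooth and convex in $s$, and $Y^\delta_{ss}=0$ at distance more than $\theta\delta$ from the nodes.

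The difference $e=Y^\delta-Y$ vanishes at distance more than $2\delta$ from the support of $\chi X_{ss}$. Both operations commute with $\partial_a$, so Taylor's formula gives
$$e=O(\delta^2),\qquad De=O(\delta),\qquad D^2e=O(1)$$
as $\delta\to0$ with $\theta$ fixed. For small $\delta$, the map $\tilde\Psi=\Psi+(0,e)$ is therefore a diffeomorphism of $\Omega$ onto $\Psi(\Omega)$.

Define $\tilde u$ by $\tilde u\circ\tilde\Psi=X_s+e_s$, and by $\tilde u=u$ outside $\Psi(\Omega)$. The curves $s\mapsto\tilde\Psi(s,a)$ are graphs of solutions for $\tilde u$, so
$$\kappa_{\tilde u}\circ\tilde\Psi=(1-\chi)X_{ss}+Y^\delta_{ss}\ge0.$$
The function $h=\tilde u-u$ is smooth and compactly supported, with $h=O(\delta)$ and $Dh=O(1)$. By (3.1), $\|h\|_\omega\to0$. The support of $\kappa_{\tilde u}$ lies within $O(\delta)$ of that of $\kappa_u$, so the points of $Z$ remain flat for small $\delta$.

For small $\delta$ we also have $\chi=1$ near $\tilde\Psi^{-1}(E)$. So a point $\tilde\Psi(s,a)\in E$ is flat unless $s$ is within $\theta\delta$ of a node. In case (i) this never happens, because $s=O(\delta^2)$. In case (ii) we have $s=t-\alpha$, and the exceptional set has measure $(2\theta+o(1))|E|$. It suffices to choose first $\theta$ and then $\delta$ small. □

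Next we obstruct flow boxes. A *squeeze of ratio* $q\ge0$ consists of a nondegenerate compact vertical segment $\{t^+\}\times H$ and a time $t^-<t^+$ with the following property: all solutions on $[t^-,t^+]$ with $x(t^+)\in H$ have $x(t^-)$ in one closed interval of length $q|H|$. It is *within $\eta$ of $z$* if the segment lies within distance $\eta$ of $z$ and $t^+-t^-\le\eta$.

If $u$ has a flow box at $z$, then no squeeze of ratio $0$ lies sufficiently close to $z$. If the flow box is bi-Lipschitz with constant $K$, the same holds for squeezes of ratio less than $K^{-2}$. Both facts follow by considering the two graphs through the endpoints of the segment.

Equations with abundant nonuniqueness are classical (see [3]). The point of the next lemma is that it preserves both the sign of $\kappa_u$ and the modulus.

**Lemma 4.4.** *Assume in addition that $\omega(r)\le\sqrt r$. Let $u\in\mathcal U$, let $z_0\notin S$ satisfy $\kappa_u(z_0)>0$, and let $\eta>0$. Put $S'=S\cup\{z_0\}$. There are a function $h$, supported in an arbitrarily small neighborhood of $z_0$, and a positive continuous function $m$ on $\mathbb R^2\setminus S'$ such that:*

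(i) *$\|h\|_\omega<\eta$, and $u+h\in\mathcal U$ with singular set $S'$;*

(ii) *every continuous $\bar u$ with $|\bar u-u-h|\le m$ outside $S'$ has a squeeze within $\eta$ of $z_0$, of ratio at most $\eta$, and of ratio $0$ if $\omega$ is not Osgood.*

**Proof.** Let $\gamma$ be the solution through $z_0=(t_0,x_0)$, and use the coordinates $t$ and $y=x-\gamma(t)$. For $\varepsilon\in(0,1)$ put
$$r_k=2^{-k},\qquad\tau_k=\frac{r_k}{\varepsilon\,\omega(r_k)}.$$
Then $\tau_k\to0$ and $r_k/\tau_k^2\le\varepsilon^2$. If $\omega$ is not Osgood, then also $\sum\tau_k<\infty$.

Let $k$ range over $k_0\le k<k_1$. Here $k_1=\infty$ if $\omega$ is not Osgood, and otherwise $k_1=k_0+N$ with $N\ge1$ fixed and $2^{-N}\le\eta$. Put
$$t_k=t_0+\sum_{k\le i<k_1}\tau_i,\qquad R_k=\{t_{k+1}\le t\le t_k,\ |y|\le3r_k\}.$$
We shall choose $\varepsilon$ small and then $k_0$ large. In particular $\tau_k\le1$, and the sets $R_k$ are as close to $z_0$ as we wish.

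Fix $\vartheta\in C_c^\infty(0,1)$ with $\vartheta\ge0$ and $\int\vartheta=1$, and $\zeta\in C_c^\infty(-3,3)$ with $\zeta(s)=s$ for $|s|\le2$. Let $h=\sum h_k$, where
$$h_k=\frac{r_k}{\tau_k}\,\vartheta\Big(\frac{t-t_{k+1}}{\tau_k}\Big)\,\zeta\Big(\frac y{r_k}\Big).$$
Below, $K$ denotes constants independent of $\varepsilon$, $k_0$ and $k$. We have $|h_k|\le K\varepsilon\omega(r_k)$ and $|\nabla h_k|\le K/\tau_k=K\varepsilon\omega(r_k)/r_k$. Concavity of $\omega$ gives $\|h_k\|_\omega\le K\varepsilon$. Since the supports are disjoint, $\|h\|_\omega\le2K\varepsilon$. Also, $h$ is smooth outside $z_0$.

With $\partial_t$ taken at fixed $y$,
$$\kappa_{u+h}-\kappa_u=\partial_th+(u-\gamma')\,\partial_yh+hu_x+h\,\partial_yh.$$
On $R_k$ we have $|u-\gamma'|\le Kr_k$, so each term is at most $Kr_k/\tau_k^2\le K\varepsilon^2$ in absolute value. As $\kappa_u(z_0)>0$, this proves (i).

In the part of $R_k$ where $|y|\le2r_k$, the solutions for $u+h$ satisfy $y'=(\vartheta/\tau_k+O(1))\,y$. Follow a solution backwards from $|y(t_k)|\le r_k$. For large $k_0$ it stays in $|y|\le\frac32r_k$, and
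$$|y(t_{k+1})|\le e^{-1+O(\tau_k)}r_k\le\tfrac25r_k.$$
The field $u+h$ is Lipschitz on $R_k$. By Gronwall's inequality there is $m_k>0$ such that, for every continuous $\bar u$ within $m_k$ of $u+h$ on $R_k$, all its solutions satisfy
$$|y(t_k)|\le r_k\quad\Longrightarrow\quad|y(t_{k+1})|\le r_{k+1}.$$
The family $(R_k)$ is locally finite in $\mathbb R^2\setminus S'$, so there is a positive continuous $m$ on this set with $m\le m_k$ on each $R_k\setminus S'$. Iterating the implication, we see that the segment $\{t=t_{k_0},\,|y|\le r_{k_0}\}$ and the time $t_0$ form a squeeze of ratio $2^{k_0-k_1}$. □

We can now prove the main result of the section.

**Theorem 4.5.** *Let $\omega$ be a non-Lipschitz modulus. There are a closed null set $C\subseteq\mathbb R^2$ with property $(Q_1)$ and an $\omega$-continuous operator without zeros that is locally pseudomonotone off $C$ but is not quasimonotone. If $\omega$ is not Osgood, $C$ can be chosen to have $(Q_0)$.*

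**Proof.** We may replace $\omega$ by $\min\{\omega(r),\sqrt r\}$. This modulus is not Lipschitz, and it is not Osgood if $\omega$ is not.

Fix a dense sequence $(p_j)$ of lines. Starting from $u_0=t$ and $Z_0=\emptyset$, we construct $u_j\in\mathcal U$ and increasing compact sets $Z_j$ of flat points of $u_j$. Stage $j$ consists of the following corrections, whose $\omega$-norms add up to less than $4^{-j}$. In describing them, $u$, $S$ and $\ell$ refer to the current field.

1. Choose a line $q_j=(v_j,b_j)$ within $1/j$ of $p_j$ that misses $S$. The set $\{z\in q_j:|t|\le j,\ |u(z)-v_j|\ge1/(2j)\}$ is covered by at most two compact segments on which $u\ne v_j$. Flatten them by Lemma 4.3(i), making the first correction so small that the second segment remains transversal.

2. Apply Lemma 4.3(ii) to finitely many rectangles, so that a compact subset of $[-j,j]^2$ whose complement in the square has measure less than $2^{-j}$ becomes flat. In steps 1 and 2, keep $Z_{j-1}$ and the compact sets already treated flat. Let $Z_j$ be a compact neighborhood of their union consisting of flat points.

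3. The map $\ell$ is onto, and outside $S$ its Jacobian determinant is $\kappa_u$. By Sard's theorem there is $z_j\notin S$ with $\kappa_u(z_j)>0$ and $|\ell(z_j)-p_j|<1/j$. Apply Lemma 4.4 at $z_j$ with $\eta\le1/j$ and with support disjoint from $Z_j\cup S$. Denote the resulting positive function by $m_j$.

Each correction has compact support avoiding all earlier singular points. We can therefore also require that the absolute values of the corrections at stage $j$ add up to at most $2^{-j}m_i$ for every $i<j$.

Let $u=\lim u_j$ and $C=\mathbb R^2\setminus\bigcup_j\operatorname{int}Z_j$. Then $C$ is closed and null, $\|u-t\|_\omega\le1/3$, and $A_u$ is $\omega$-continuous and has no zeros. By passing to the limit and using Lemma 2.1, we see that $u$ is admissible and that $A_u$ is locally pseudomonotone off $C$. The points $(-1,0)$ and $(1,0)$ show that $A_u$ is not quasimonotone. For every $j$, the field $u$ has a squeeze within $1/j$ of $z_j$ of ratio at most $1/j$, and of ratio $0$ if $\omega$ is not Osgood.

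Let $\mathcal D_k$ be the set of lines $p=(v,b)$ such that $|u-v|<1/k$ on $C\cap p\cap\{|t|\le k\}$. It is open. Since $|u-u_{j-1}|<1/(2j)$, it contains $q_j$ for all $j\ge k$, and so it is dense. By Baire's theorem $\mathcal D=\bigcap_k\mathcal D_k$ is dense, and $C\cap p\subseteq I(p)$ for $p\in\mathcal D$.

Suppose that $(Q_1)$ fails, or that $\omega$ is not Osgood and $(Q_0)$ fails. Let $p_*$ be the line given by Proposition 4.2, and choose a subsequence with $p_j\to p_*$. The corresponding points $z_j$ are bounded, because all our fields differ from $t$ by at most $1$. We may assume that $z_j\to z_*$, and uniform convergence gives $z_*\in I(p_*)$. Thus $u$ has a flow box at $z_*$, which is bi-Lipschitz if $(Q_1)$ fails. In either case this contradicts the existence of the squeezes near $z_j$ for large $j$. □

## 5. Applications to generalized convex functions

We first collect the preceding results.

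**Proof of Theorem 1.1.** If $\omega$ is Lipschitz, all three implications hold by Theorem 2.3. Suppose that it is not. Theorem 3.3 and Example 3.4 disprove the implication in (a) for $n\ge2$, and those in (b) and (c) for $n\ge3$. For $n=2$, assertion (b) follows from Theorem 4.5, and (c) follows from Theorems 2.4 and 4.5. □

The applications in [9] are formulated in Hilbert spaces. The next result shows that, in this setting too, the conclusions for functions can hold while the conclusion for operators fails.

**Corollary 5.1.** *Every real Hilbert space $H$ of dimension at least three contains a closed nowhere dense set $C$ with the following properties.*

(i) *A continuous function on $H$ that is locally convex off $C$ is convex.*

(ii) *A continuous function on $H$ that is locally semistrictly quasiconvex off $C$ is quasiconvex.*

(iii) *A continuously differentiable function on $H$ that is locally pseudoconvex off $C$ and has no critical point in $C$ is pseudoconvex.*

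(iv) *Some operator on $H$ without zeros, locally Hölder continuous with every exponent less than $1$, is locally monotone off $C$ but is not quasimonotone.*

**Proof.** Take a modulus equal to $r\log(1/r)$ near $0$. Let $C_0\subseteq\mathbb R^3$ and $A$ be given by Theorem 3.3 and Example 3.4. Identify $\mathbb R^3$ with a subspace of $H$, let $\pi$ be the orthogonal projection onto it, and put $C=\pi^{-1}(C_0)$. The operator $A\circ\pi$ proves (iv).

A segment $[x,y]$ with $\pi x\ne\pi y$ lies in a three-dimensional affine subspace that $\pi$ maps bijectively onto $\mathbb R^3$. Since $C_0$ has $(Q_0)$, a function as in (ii) is quasiconvex on this subspace. Such segments are dense, which proves (ii). Adding linear functions gives (i).

In (iii), the function is quasiconvex by (ii). A differentiable function on an open convex set is quasiconvex, respectively pseudoconvex, exactly when its gradient is quasimonotone, respectively pseudomonotone [5]. So the gradient is quasimonotone, and pseudomonotone near each of its zeros. The proof of Lemma 2.1 is valid in $H$, and the conclusion follows. □

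**Remark 5.2.** The restriction to null sets in Theorem 1.1 is used only in Theorem 2.3. For non-Lipschitz moduli, the same classification therefore holds for arbitrary closed sets. For Lipschitz moduli and sets of positive measure, Theorem 2.4 gives the implication in (c) when $n=2$. We do not know whether the remaining implications hold in that case.
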